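\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dsw}{d_{SW_2}}
\newcommand{\dhat}{\hat d_{SW_2}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the discretization bound for images\\ in sliced Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The sliced 2-Wasserstein distance between two $L\times L$ images can be computed quickly from $n$ projections, using a non-uniform fast Fourier transform of precision $\epsilon$. For Lipschitz images, Shi, Singer and Verbeke bounded the error in the squared distance by $\mathcal O(1/n+1/L+\epsilon)$ when the projections are bounded below, and by $\mathcal O(1/n+1/\sqrt L+\sqrt\epsilon)$ in general. We prove both bounds with two short lemmas that need little beyond Bessel's inequality and Fubini's theorem. The argument gives the faster rate with no lower bound on the projections.
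\end{abstract}

\section{Introduction}

Transport metrics are useful for comparing images that differ by shifts and deformations. The sliced Wasserstein distance~\cite{rabin,bonneel} is among the cheapest of them, because it depends only on the quantile functions of 1-D projections. Shi, Singer and Verbeke~\cite{ssv} used this structure to align two $L\times L$ images in $\mathcal O(L^2\log L)$ operations. Their main theorem~\cite[Theorem 2.1]{ssv} bounds the gap between the computed distance and the distance between the underlying continuous images.

In this work, we give a simpler proof of that theorem, based on two observations. First, the \emph{squared} distance is a Lipschitz function of the quantile functions in the $L^1$ norm. The $L^1$ distance between two monotone functions is the area between their graphs, which is unchanged when both are inverted, so passing to quantiles costs nothing. Second, the output of the inverse FFT can be compared directly with the masses that the true image places in $L$ parallel strips, so no Fourier series has to be truncated.

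Section~\ref{sec:setup} fixes notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:computation} specifies the algorithm and states the theorem, and Section~\ref{sec:discussion} discusses its scope. The complete proof is in Appendix~\ref{app:proof}.

\subsection{Problem setup}
\label{sec:setup}

An \emph{image} is a $K$-Lipschitz probability density $f$ on $\R^2$ that vanishes outside the unit disk. The densities of~\cite{ssv}, extended by zero, are of this kind. With $\bfe_\theta=(\cos\theta,\sin\theta)$, the projection of $f$ at angle $\theta$ is:
\[
P_\theta f(t)=\int_\R f(t\bfe_\theta+\tau\bfe_\theta^\perp)\,d\tau .
\]
For a probability density $\mu$ on $[-1,1]$, let $\V\mu(t)=\int_{-1}^t\mu$ be its cumulative distribution function (CDF), and let $(\V\mu)^{-1}(z)=\inf\{t:\V\mu(t)\ge z\}$, $0<z<1$, be its quantile function. On the line, the 2-Wasserstein distance equals the $L^2(0,1)$ distance between quantile functions~\cite[Chapter 2]{santambrogio}. The squared sliced distance is therefore:
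\begin{equation}
\label{eq:sw}
\dsw^2(f,g)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^1|Q_f(\theta,z)-Q_g(\theta,z)|^2\,dz\,d\theta,
\qquad Q_f(\theta,z):=(\V P_\theta f)^{-1}(z).
\end{equation}
The square $[-1,1]^2$ is divided into $L\times L$ pixels of side $h=2/L$. The function $f_L$ equals the average of $f$ on each pixel and is zero outside the square. The matrix $F$ records these averages, and $G$ does the same for $g$.

\subsection{Related works}
\label{sec:related}

The algorithm, the precision model for the non-uniform fast Fourier transform (NUFFT) and the theorem are due to~\cite{ssv}, whose proof is the only earlier one we know. That proof passes through two intermediate distances. It controls the projections with Rademacher's theorem, a Fourier tail estimate and the Poincar\'e--Wirtinger inequality. It then converts density errors into 2-Wasserstein errors in two ways, one requiring a density floor and the other losing a square root. The angles and the quantile levels each receive a separate quadrature estimate.

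Several later papers treat nearby problems. Leeb~\cite{leeb} analyzes a similar Fourier discretization of sliced Cram\'er metrics, where no CDF is inverted. Mickelin, Shi, Singer and Verbeke~\cite{mssv} extend the algorithm to volumes and prove stability under deformations. Akbari, Liu, Hamm and Kolouri~\cite{akbari} bound the error caused by quantizing exact projections.

Our ingredients are standard, and the contribution is the way they are combined. The function $Q_f$ is a form of the Radon cumulative distribution transform~\cite{kolouri}. Bounding the change in a transport cost by 1-Wasserstein distances is common in statistical optimal transport; see, for example,~\cite[Proposition S1]{nadjahi}. The particular inequality~\eqref{eq:reduce} appears within~\cite{ssv}, where it is applied to the interpolation error alone. The area identity~\eqref{eq:area} is classical~\cite[Chapter 2]{santambrogio} and is also used in~\cite{ssv}. Lipschitz dependence of a projection on its direction can be found in~\cite{bayraktar,nietert,ssv}. Convolving with a kernel and then dividing by its transform, as we do in Lemma~\ref{lem:mass}, is the familiar device behind gridding methods~\cite{dutt}.

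\section{This work}

We show that the matrix of computed quantiles, viewed as a step function, is close to $Q_f$ in $L^1$. This is a statement about one image, and the bound for a pair follows from it in one line.

\subsection{Contributions}
\begin{itemize}
\item We obtain both parts of~\cite[Theorem 2.1]{ssv} from one estimate. Its proof takes no derivatives and uses no lemma from~\cite{ssv}.
\item We remove the density floor from the rate $\mathcal O(1/n+1/L+\epsilon)$.
\item We account for the sampling and normalization of the computed projections, which need not be nonnegative.
\end{itemize}

\subsection{Computation}
\label{sec:computation}

Put $t_j=-1+jh$, and call $I_j=[t_j,t_{j+1})$, $0\le j<L$, the \emph{bins}. Fix sample points $s_j=s_0+jh$ with $s_0\in[t_0,t_1]$, such as the left endpoints or the midpoints. The frequency index $k$ runs over the $L$ integers with $-L/2\le k<L/2$. Our Fourier convention is $\widehat r(\omega)=\int r(t)e^{-i\omega t}dt$, and likewise in 2-D. At an angle $\theta$, the algorithm of~\cite{ssv} has four steps.

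\begin{enumerate}
\item \textbf{NUFFT.} Let $y_k=\widehat{f_L}(k\pi\bfe_\theta)$, which equals $\widehat{P_\theta f_L}(k\pi)$ by Fubini's theorem. Compute a vector $\tilde y$ with $\|\tilde y-y\|_2\le\epsilon\|y\|_2$.
\item \textbf{Inverse FFT.} Set $a_j=\frac1L\sum_k\tilde y_ke^{ik\pi s_j}$.
\item \textbf{Normalization.} Set $b_j=\max(\re a_j,0)$ and $p=b/\|b\|_1$. If $b=0$, let $p$ be any probability vector.
\item \textbf{Cumulative sum and inversion.} Let $\Phi$ be the piecewise linear function with nodes $\Phi(t_j)=p_0+\dots+p_{j-1}$, $0\le j\le L$. For $0\le m<L$, choose any $q_m\in[-1,1]$ with $\Phi(q_m)=m/L$.
\end{enumerate}
The vectors $q$ obtained from $F$ at the angles $\theta_l=2\pi l/n$, $0\le l<n$, are the columns of a matrix $U_I\in\R^{L\times n}$. With $V_I$ obtained in the same way from $G$, the output is:
\[
\dhat^2(F,G)=\frac1{nL}\sum_{m,l}\bigl((U_I)_{ml}-(V_I)_{ml}\bigr)^2 .
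\]
In~\cite{ssv} the projections are normalized to probability measures, but no rule is given for negative values. Step 3 supplies one, and it is plain rescaling when $a\ge0$. Other conventions for Steps 1--3 give the same rate (Appendix~\ref{app:variants}).

\begin{theorem}
\label{thm:main}
Let $f,g$ be $K$-Lipschitz probability densities on $\R^2$ that vanish outside the unit disk. For all integers $n,L\ge1$ and all $\epsilon\ge0$:
\begin{equation}
\label{eq:main}
\bigl|\dsw^2(f,g)-\dhat^2(F,G)\bigr|\le\frac{4\pi}{n}+\frac{32}{L}+192K\Bigl(\frac{2\pi}{L}+\epsilon\Bigr).
\end{equation}
In particular, the error is at most $C(1/n+1/L+\epsilon)$ and at most $C'(1/n+1/\sqrt L+\sqrt\epsilon)$, where $C$ and $C'$ depend only on $K$.
\end{theorem}

\paragraph{Remark.}
The last sentence contains both assertions of~\cite[Theorem 2.1]{ssv}. There, the first assertion assumes that the projections are at least $\mu_{\min}>0$ on their supports, and $C$ depends on $\mu_{\min}$. Removing this assumption matters, because the projection of a Lipschitz image is continuous and so tends to zero at the edge of its support.

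\section{Discussion}
\label{sec:discussion}

With $n$ proportional to $L$ and $\epsilon\le1/L$, the squared distance is computed with error $\mathcal O(1/L)$ for every pair of Lipschitz images. The estimate also applies to alignment. Rotating $g$ by a grid angle shifts $Q_g$ in its first variable, and the algorithm models this by shifting the columns of $V_I$. A common shift does not change the $L^1$ error that we bound. Hence~\eqref{eq:main} holds at all $n$ grid rotations at once, and the computed minimizer is optimal among them, in squared distance, up to twice that bound.

We have not optimized the constants. We also make no claim about the ramp-filtered distance, which~\cite{ssv} treats in a remark outside the theorem.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\subsection{Preliminaries and Notation}

Both squared distances lie in $[0,4]$, so~\eqref{eq:main} is trivial for $L\le3$. We assume $L\ge4$ and record two elementary facts.

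The functions $\frac12e^{ik\pi t}$ are orthonormal on $[-2,2]$. If $r$ is bounded and vanishes outside this interval, Bessel's inequality gives:
\begin{equation}
\label{eq:bessel}
\Bigl(\sum_k|\widehat r(k\pi)|^2\Bigr)^{1/2}\le2\|r\|_{L^2}\le4\|r\|_\infty .
\end{equation}
Next, $|u-v|=\int_{-1}^1|\one_{u\le t}-\one_{v\le t}|\,dt$ for $u,v\in[-1,1]$. If $A,B:(0,1)\to[-1,1]$ are nondecreasing, then one of the sets $\{A\le t\}$, $\{B\le t\}$ contains the other. Fubini's theorem therefore gives:
\begin{equation}
\label{eq:area}
\int_0^1|A-B|\,dz=\int_{-1}^1\bigl|\operatorname{length}\{A\le t\}-\operatorname{length}\{B\le t\}\bigr|\,dt .
\end{equation}

\subsection{Reduction of the Total Error to One Image}

Let $\widetilde Q_f(\varphi,z)=(U_I)_{\lfloor Lz\rfloor,l}$, where $\theta_l$ is the grid angle nearest to $\varphi$ on the circle, and define $\widetilde Q_g$ from $V_I$ in the same way. Give $[0,2\pi)\times(0,1)$ the uniform probability measure. Each matrix entry occupies a set of measure $1/(nL)$, so $\dhat^2(F,G)=\|\widetilde Q_f-\widetilde Q_g\|_{L^2}^2$. By~\eqref{eq:sw}, $\dsw^2(f,g)=\|Q_f-Q_g\|_{L^2}^2$. All four functions take values in $[-1,1]$, and $|u^2-v^2|\le4|u-v|$ for $u,v\in[-2,2]$. Thus:
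\begin{equation}
\label{eq:reduce}
\bigl|\dsw^2(f,g)-\dhat^2(F,G)\bigr|\le4\|Q_f-\widetilde Q_f\|_{L^1}+4\|Q_g-\widetilde Q_g\|_{L^1}.
\end{equation}
In the next two lemmas we run Steps 1--4 on $F$ at a fixed angle $\theta$. We write $\mu=P_\theta f$, and let $w_j=\int_{I_j}\mu$ be the true bin masses, which form a probability vector $w$.

\subsection{Bounding the Error in the Bin Masses}

\begin{lemma}[Bin masses]
\label{lem:mass}
$\|p-w\|_1\le24K(2\pi/L+\epsilon)$.
\end{lemma}

\begin{proof}
Let $\rho=P_\theta f_L$, which vanishes outside $[-\sqrt2,\sqrt2]$. Since $f$ vanishes on the unit circle, $0\le f\le K$, and hence $0\le f_L\le K$. A pixel has diameter $\sqrt2h$, so $|f_L-f|\le\sqrt2Kh$. A line meets $[-1,1]^2$ in length at most $2\sqrt2$, and so:
\[
\|\rho\|_\infty\le3K,\qquad\|\rho-\mu\|_\infty\le4Kh .
\]
Only $|\tau|\le1$ contributes to the integral defining $\mu$, so $\mu$ is $2K$-Lipschitz. Consequently $\mu(t)$ is within $Kh$ of the average of $\mu$ over any closed interval of length $h$ containing $t$.

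Let $\chi$ be the uniform probability density on $I_0-s_0$, an interval of length $h$ whose closure contains $0$. The histogram $\bar\mu=\sum_jw_j\,\chi(\cdot-s_j)$ equals the average of $\mu$ on each bin and is zero elsewhere. Hence the function
\[
r:=\bar\mu-\rho*\chi=(\bar\mu-\mu)+(\mu-\mu*\chi)+(\mu-\rho)*\chi
\]
satisfies $\|r\|_\infty\le Kh+Kh+4Kh=6Kh$. It vanishes outside $[-2,2]$ because $\sqrt2+h<2$. With $\widehat w_k=\sum_jw_je^{-ik\pi s_j}$ and $\sinc x=(\sin x)/x$, we have:
\[
\widehat r(k\pi)=\widehat\chi(k\pi)\,(\widehat w_k-y_k),\qquad
|\widehat\chi(k\pi)|=\sinc(\pi k/L)\ge\frac2\pi\quad\text{for }|k|\le L/2 .
\]
Applying~\eqref{eq:bessel} to $r$ and to $\rho$ gives:
\begin{equation}
\label{eq:freq}
\|\widehat w-y\|_2\le\frac\pi2\cdot4\cdot6Kh=\frac{24\pi K}{L},\qquad\|y\|_2\le12K .
\end{equation}
The matrix $L^{-1/2}(e^{ik\pi s_j})_{j,k}$ is unitary, and the linear map in Step 2 sends $\tilde y$ to $a$ and $\widehat w$ to $w$. Therefore:
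\begin{equation}
\label{eq:space}
\|a-w\|_1\le\sqrt L\,\|a-w\|_2=\|\tilde y-\widehat w\|_2\le12K(2\pi/L+\epsilon).
\end{equation}
Finally, $|b_j-w_j|\le|a_j-w_j|$ because $w_j\ge0$, and $\|p-b\|_1=\bigl|1-\|b\|_1\bigr|\le\|w-b\|_1$ because $\|w\|_1=1$. Thus $\|p-w\|_1\le2\|a-w\|_1$.
\end{proof}

\subsection{Bounding the Error in the Quantiles}

\begin{lemma}[Quantiles]
\label{lem:quantile}
For every angle $\varphi$:
\[
\int_0^1\bigl|Q_f(\varphi,z)-q_{\lfloor Lz\rfloor}\bigr|\,dz\le|\varphi-\theta|+\frac4L+\|p-w\|_1 .
\]
\end{lemma}

\begin{proof}
The $q_m$ increase with $m$. By~\eqref{eq:area}, the left side is the $L^1(-1,1)$ distance between $\V P_\varphi f$ and $N(t):=\frac1L\#\{m:q_m\le t\}$. Let $\Psi$ be the piecewise linear interpolant of $\V\mu$ at the nodes $t_j$. We add the four distances along the chain $\V P_\varphi f,\ \V\mu,\ \Psi,\ \Phi,\ N$.
\begin{itemize}
\item Since $\V P_\varphi f(t)=\int\one_{\bfx\cdot\bfe_\varphi\le t}\,f(\bfx)\,d\bfx$, Fubini's theorem bounds the first by $\int|\bfx\cdot(\bfe_\varphi-\bfe_\theta)|f(\bfx)\,d\bfx\le|\varphi-\theta|$.
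\item On $I_j$, both $\V\mu$ and $\Psi$ lie between $\V\mu(t_j)$ and $\V\mu(t_j)+w_j$. The second is at most $\sum_jhw_j=2/L$.
\item At a node, $\Psi-\Phi$ is a partial sum of the entries of $w-p$. These entries add to zero, so $|\Psi-\Phi|\le\frac12\|p-w\|_1$ at the nodes, and hence between them. The third is at most $\|p-w\|_1$.
\item We have $q_m\le t$ when $m/L<\Phi(t)$, and $q_m>t$ when $m/L>\Phi(t)$. So $0\le N-\Phi\le1/L$, and the fourth is at most $2/L$.\qedhere
\end{itemize}
\end{proof}

\subsection{Total Error Bound}

The mean distance from $\varphi$ to the nearest grid angle is $\pi/(2n)$. Averaging Lemma~\ref{lem:quantile} over $\varphi$, with $\theta$ the nearest grid angle, and inserting Lemma~\ref{lem:mass} gives:
\[
\|Q_f-\widetilde Q_f\|_{L^1}\le\frac\pi{2n}+\frac4L+24K\Bigl(\frac{2\pi}L+\epsilon\Bigr).
\]
The same bound holds for $g$, so~\eqref{eq:reduce} yields~\eqref{eq:main} and the constant $C$. Write the right side of~\eqref{eq:main} as $4\pi/n+x$. The error is also at most $4$, so it is at most $4\pi/n+\min(4,x)\le4\pi/n+2\sqrt x$. This gives the constant $C'$. \hfill$\square$

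\section{Other implementation conventions}
\label{app:variants}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that three other readings of the algorithm change~\eqref{eq:main} by at most an absolute factor. We keep the notation of Appendix~\ref{app:proof}.

\paragraph{Point masses and bin integrals.}
In Step 1, one may place the mass of each pixel at its center. This divides $y_k$ by $\sinc(\pi k\cos\theta/L)\sinc(\pi k\sin\theta/L)$, which is at least $4/\pi^2$. In Step 2, one may take $a_j$ to be the integral of $\frac12\sum_k\tilde y_ke^{ik\pi t}$ over $I_j$, as in the interpolation analysis of~\cite{ssv}. This amounts to multiplying $\tilde y_k$ by $\widehat\chi(-k\pi)$. With either change or both, the vector $\tilde y$ entering Step 2 satisfies $\|\tilde y-\beta y\|_2\le\lambda\epsilon\|y\|_2$. Here $\lambda$ is an absolute constant and $\beta$ is an entrywise multiplier with:
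\[
|\beta_k-1|\le\lambda|k|/L\le\tfrac\lambda4\,|e^{2\pi ik/L}-1| .
\]
Since $\mu$ is $2K$-Lipschitz and $\mu(\pm1)=0$, we have $|w_{j+1}-w_j|\le2Kh^2$, with indices modulo $L$. By unitarity, $\|(\beta-1)\widehat w\|_2\le\frac\lambda4\sqrt L\,\|(w_{j+1}-w_j)_j\|_2\le\lambda Kh$. Hence:
\[
\|\tilde y-\widehat w\|_2\le\lambda\epsilon\|y\|_2+(1+\lambda)\|y-\widehat w\|_2+\lambda Kh .
\]
By~\eqref{eq:freq}, the bound~\eqref{eq:space} holds up to an absolute factor, and the rest of the proof is unchanged.

\paragraph{No clipping.}
In Step 3, one may keep negative values, set $p=\re a/\sum_j\re a_j$, and let $q_m$ be the first point where $\Phi$ reaches $m/L$. Put $\delta=\|a-w\|_1$. If $\delta>1/2$, any quantiles in $[-1,1]$ have $L^1$ error at most $2\le4\delta$. Otherwise the denominator is within $\delta$ of $1$, and $\|p-w\|_1\le4\delta$. The nondecreasing function $\Phi^*(t)=\min(1,\max_{s\le t}\Phi(s))$ satisfies $\Phi^*(q_m)=m/L$. Moreover $\|\Phi^*-\Psi\|_\infty\le\|\Phi-\Psi\|_\infty$, because $\Psi$ is nondecreasing with values in $[0,1]$. The proof of Lemma~\ref{lem:quantile} then applies with $\Phi^*$ in place of $\Phi$.

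\end{document}
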